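# A Short Proof of the Dominance Results for Prediction in Multivariate Mixed Linear Models

Claude

*Autonomous unpublished manuscript*

In the normal $p$-variate mixed linear model with equal replications, Kubokawa and Srivastava (1999) showed that eight predictors of James-Stein, Stein and Efron-Morris types improve on the crude Efron-Morris predictor under the invariant quadratic loss, whether the effects are random or fixed. A short, self-contained proof of these results is given. The improvement is strict at every parameter point when $p\ge2$ and the between and within degrees of freedom satisfy $m\ge p+2$ and $n\ge p$. Six of the predictors are handled by one risk formula, which needs the derivative of a single spectral function of one symmetric matrix. The other two are limits of Stein type predictors under a change of units.

*Key words and phrases:* Mixed linear model, matrix mean, empirical Bayes, shrinkage estimation, inverse Wishart distribution, equivariance.

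*AMS subject classifications:* Primary 62H12, Secondary 62C12, 62J07.

## 1 Introduction

An empirical Bayes predictor in a multivariate mixed linear model shrinks the group means towards a fitted regression. The amount of shrinkage is an estimated ratio of two covariance matrices. The simplest choice is a multiple of $SW^{-1}$, where $S$ and $W$ are the within and between sums of squares, and it goes back to Efron and Morris (1972, 76).

Kubokawa and Srivastava (1999), hereafter KS, gave eight estimators that dominate the best such multiple. We take as their main theorem these eight results together with the fixed effects versions: their Corollaries 1–6 and 8 and the last paragraph of their Section 6. Their proof derives five separate risk expressions. Two come from recursions on Bartlett's decomposition, two from the identity of Stein (1977) and Haff (1979), and one from the calculus of Loh (1988) and Konno (1992) for a simultaneously diagonalized pair of matrices. Completeness of the Wishart family then carries the results over to fixed effects. The scale-equivariant class is due to Konno (1991, 92). The later treatments known to us, such as Tsukuma and Kubokawa (2007, 15) and Konno (2013), concern that class and rest on the same kind of calculus.

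The present proof is shortened by three observations.

1. Written as functions of $S^{-1}$, the estimators that modify $S$ have the same form as those that modify $W$. One derivative serves for both.
2. The two terms in the risk of a scale-equivariant estimator can be evaluated in different coordinates, one with $S=I$ and the other with $W=I$. They are then terms already computed, so no calculus for pairs of matrices is needed.
3. A James-Stein type estimator is a limit of Stein type estimators computed in increasingly unequal units. It inherits their dominance by Fatou's lemma, so no moments of triangular matrices are needed.

We also treat fixed effects first, so that averaging replaces the completeness argument.

Several ingredients are classical, although we prove them. These are integration by parts for the normal distribution (Stein (1981)) and the inverse Wishart distribution (Haff (1982)), and the derivative formula of Stein (1977). Bounding $\lambda_i/(\lambda_i-\lambda_j)$ below by one is the device of Dey and Srinivasan (1985) and Konno (1992). The limit in the third observation is a deterministic counterpart of the asymptotics of Takemura and Sheena (2002) for infinitely dispersed eigenvalues.

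In Section 2, the estimators and the theorem are stated. Section 3 treats the Stein and Efron-Morris types, and Section 4 the James-Stein type. Section 5 covers the supplementary results of KS on truncation and on a wider model. Truncation is justified there when $\widehat\Delta W$ is symmetric, and an example shows that their unrestricted Proposition 6 is false.

## 2 The Model and Statement of the Dominance Results

Consider the model

$$y_{ij}=\beta b_i+\alpha_i+\epsilon_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,r,\tag{2.1}$$

with known covariates $b_i$ and independent $\mathcal N_p(0,\Sigma)$ errors, where $\Sigma$ is positive definite. In the *fixed effects model* the $\alpha_i$ are unknown constants. In the *mixed model* they are independent $\mathcal N_p(0,\Sigma_A)$ vectors, independent of the errors. The target $\Theta$ has columns $\beta b_i+\alpha_i$, and the loss is $\|\widehat\Theta-\Theta\|^2$, where $\|X\|^2=\operatorname{tr}X'\Sigma^{-1}X$.

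Let $\bar Y$ be the $p\times k$ matrix of group means and $S$ the within sum of squares. Let the columns of the $k\times m$ matrix $G$ be an orthonormal basis of the null space of $(b_1,\dots,b_k)$, and put

$$Z=\sqrt r\,\bar YG,\qquad \mu=\sqrt r\,\Theta G,\qquad W=ZZ'.$$

Given $\Theta$, the columns of $Z-\mu$ are independent $\mathcal N_p(0,\Sigma)$. They are independent of $S\sim\mathcal W_p(\Sigma,n)$, where $n=k(r-1)$.

An estimator $\widehat\Delta(S,W)$ defines the predictor $\widehat\Theta=\bar Y-\widehat\Delta\bar YGG'$. Splitting the error along $GG'$ and $I-GG'$ shows that its risk given $\Theta$ is $\{p(k-m)+\rho(\widehat\Delta)\}/r$, where

$$\rho(\widehat\Delta)=E\|Z-\widehat\Delta Z-\mu\|^2 .$$

In the mixed model, $E[\mu\mid Z,S]=Z-\Delta Z$ for $\Delta=\Sigma\Sigma_2^{-1}$ and $\Sigma_2=\Sigma+r\Sigma_A$. The average of $\rho(\widehat\Delta)$ over $\mu$ therefore equals

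$$R(\widehat\Delta)=E\operatorname{tr}(\widehat\Delta-\Delta)'\Sigma^{-1}(\widehat\Delta-\Delta)W\tag{2.2}$$

plus a finite term free of $\widehat\Delta$. Hence it is enough to compare estimators in terms of $\rho$.

Write

$$a=m-p-1,\quad \nu=n+p+1,\quad c=\frac a\nu,\quad \nu_i=\nu-2(p-i),\quad d_i=\frac1{\nu_i}\prod_{j>i}\Big(1-\frac1{\nu_j}\Big).$$

(KS number the $d_i$ in the reverse order.) The estimator to be improved is $\widehat\Delta_0=cSW^{-1}$.

Let $V$ be one of the three matrices in the table below. Almost surely it has eigenvalues $\lambda_1>\dots>\lambda_p>0$, and we write $V=\sum_i\lambda_iP_i$ with eigenprojections $P_i$. For weights $\phi_i$, put

$$\Phi=\sum_i\phi_iP_i,\qquad \widehat\Delta=\sum_i\phi_iJ_i .$$

| Class | $V$ | $J_i$ | Stein weight $\phi_i$ | $\eta$ |
|---|---|---|---|---|
| 1 | $W$ | $SW^{-1}P_i$ | $(m-i-1)/\nu$ | $(p-1)/\nu$ |
| 2 | $S^{-1}$ | $P_iSW^{-1}$ | $ad_i$ | $c(p-1)/\nu_1$ |
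| 3 | $WS^{-1}$ | $P_i/\lambda_i$ | $(m+p-2i-1)/\nu_i$ | $(1+c)(p-1)(p+2)/\nu_1$ |

The Stein weights give the *Stein type* estimators $\widehat\Delta_1^S,\widehat\Delta_2^S,\widehat\Delta_3^S$. The weights

$$\phi_i=c+\eta u_i,\qquad u_i=\lambda_i/\operatorname{tr}V,$$

give the *Efron-Morris type* estimators $\widehat\Delta_1^{EM},\widehat\Delta_2^{EM},\widehat\Delta_3^{EM}$. These six are (4.1), (4.6), (4.13) and (5.1)–(5.3) of KS. With the Cholesky factorizations $W=TT'$ and $S=UU'$, the *James-Stein type* estimators are

$$\widehat\Delta_1^{JS}=\nu^{-1}ST'^{-1}\operatorname{diag}(m-2,\dots,m-p-1)\,T^{-1},\qquad 
\widehat\Delta_2^{JS}=aU\operatorname{diag}(d_p,\dots,d_1)\,U'W^{-1}.$$

**Theorem.** *Let $p\ge2$, $m\ge p+2$ and $n\ge p$. Each of the eight estimators satisfies $\rho(\widehat\Delta)<\rho(\widehat\Delta_0)$ for all $\mu$ and $\Sigma$. Consequently it has smaller risk (2.2) than $\widehat\Delta_0$, and its predictor has smaller risk than that of $\widehat\Delta_0$ in both the mixed and the fixed effects model.*

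These conditions are assumed from now on. They only ensure that $a>0$, that $S$ is invertible, and that the estimators differ from $\widehat\Delta_0$, with which they all coincide when $p=1$.

## 3 Stein Type and Efron-Morris Type Estimators

### 3.1 A common risk formula

Consider weights

$$\phi_i=c_i+\eta u_i,\qquad\text{with constants } c_1\ge\dots\ge c_p\ge0,\quad \eta\ge0.\tag{3.1}$$

Put $w_i=\operatorname{tr}J_i>0$, so that $\sum_iw_i=\operatorname{tr}SW^{-1}$. Define

$$\phi_i^*=2\lambda_i\frac{\partial\phi_i}{\partial\lambda_i}+\lambda_i\sum_{j\ne i}\frac{\phi_i-\phi_j}{\lambda_i-\lambda_j}\ \ge0 .$$

**Proposition 1.** *For the weights (3.1), the risks are finite and*

$$\rho(\widehat\Delta_0)-\rho(\widehat\Delta)=E\sum_iw_i\big\{2\kappa_i\phi_i^*-\nu(\phi_i-c)^2\big\},\tag{3.2}$$

*where $\kappa_i=1$, $\phi_i$ and $1+\phi_i$ in classes 1, 2 and 3, respectively.*

Equal constant weights have $\phi_i^*=0$. Thus $\widehat\Delta_0$ is the best nonnegative multiple of $SW^{-1}$, and the Theorem also gives dominance over the unbiased estimator of $\Delta$ and over $\widehat\Delta=0$.

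### 3.2 Dominance property of the Stein type estimators

We show that in each class

$$\rho(\widehat\Delta_0)-\rho(\widehat\Delta^S)\ge E\sum_{i<p}\gamma_iw_i\quad\text{with constants }\gamma_i>0.\tag{3.3}$$

The Stein weights are decreasing constants with $\phi_p=c$. Since $\lambda_i/(\lambda_i-\lambda_j)\ge1$ for $j>i$, we have $\phi_i^*\ge\sum_{j>i}(\phi_i-\phi_j)$.

*Class 1.* Here $\phi_i-\phi_j=(j-i)/\nu$, so we may take

$$\gamma_i=\{(p-i)(p-i+1)-(p-i)^2\}/\nu=(p-i)/\nu .$$

*Class 2.* By definition, $\nu_{i-1}d_{i-1}=(\nu_i-1)d_i$ and $\nu_pd_p=1$. Hence the $d_i$ decrease and $\sum_{j>i}d_j=1-\nu_id_i$. Using also $2(p-i)=\nu-\nu_i$, we may take

$$\gamma_i=a^2\Big\{2d_i\sum_{j>i}(d_i-d_j)-\nu\Big(d_i-\frac1\nu\Big)^2\Big\}=a^2(\nu_id_i^2-\nu_pd_p^2).$$

This is positive for $i<p$, because

$$\frac{\nu_{j-1}d_{j-1}^2}{\nu_jd_j^2}=\frac{(\nu_j-1)^2}{\nu_j(\nu_j-2)}>1 .$$

*Class 3.* Here $w_i=1/\lambda_i$, $\kappa_i=(m+n)/\nu_i$ and $\phi_i-\phi_j=\kappa_i-\kappa_j$. Pairing the terms $(i,j)$ and $(j,i)$ gives

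$$\sum_iw_i\kappa_i\phi_i^*=\sum_{i<j}\frac{\kappa_i^2-\kappa_j^2}{\lambda_i-\lambda_j}\ge\sum_iw_i\sum_{j>i}(\kappa_i^2-\kappa_j^2).$$

We may therefore take

$$\begin{aligned}\frac{\gamma_i}{(m+n)^2}&=2\sum_{j>i}\Big(\frac1{\nu_i^2}-\frac1{\nu_j^2}\Big)-\nu\Big(\frac1{\nu_i}-\frac1\nu\Big)^2\\
&=\frac1{\nu_i}-\frac1\nu-\sum_{j>i}\frac2{\nu_j^2}
=\sum_{j>i}\Big(\frac2{\nu_{j-1}\nu_j}-\frac2{\nu_j^2}\Big)>0\qquad(i<p).\end{aligned}$$

**Corollary 1.** *The three Stein type estimators satisfy (3.3), and hence the conclusion of the Theorem.*

### 3.3 Dominance property of the Efron-Morris type estimators

For $\phi_i=c+\eta u_i$ we have $\phi_i^*=\eta u_i(p+1-2u_i)$. The right side of (3.2) is then $\eta E\sum_iw_iu_iH_i$, where

$$H_i=2\kappa_i(p+1-2u_i)-\nu\eta u_i,\qquad 0<u_i<1 .$$

In class 1, $H_i\ge2(p-1)-\nu\eta=p-1$.

In classes 2 and 3, $\kappa_i=\kappa+\eta u_i$ with $\kappa=c$ and $\kappa=1+c$, respectively. Since $\nu-2(p-1)=\nu_1$,

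$$H_i\ge2\kappa(p+1-2u_i)-\nu_1\eta u_i .$$

In class 2 this is at least $2c(p-1)-\nu_1\eta=\nu_1\eta>0$. In class 3, $w_iu_i=1/\operatorname{tr}V$ does not depend on $i$, and

$$\sum_iH_i\ge2(1+c)(p^2+p-2)-\nu_1\eta=\nu_1\eta>0 .$$

**Corollary 2.** *The three Efron-Morris type estimators satisfy the conclusion of the Theorem.*

### 3.4 Proofs

For functions of a symmetric matrix $V$, let $\partial_{st}$ be the derivative in the direction $F_{st}=e_se_t'+e_te_s'$. For scalar $g$ put $\nabla g=(\partial_{st}g)$, so that $dg=\frac12\operatorname{tr}(\nabla g\,dV)$. Put $(\nabla\Phi)_{sl}=\sum_t\partial_{st}\Phi_{tl}$ and $\Phi^*=\sum_i\phi_i^*P_i$. Then

$$\nabla\Phi=V^{-1}\Phi^*.\tag{3.4}$$

Indeed, both sides are orthogonally equivariant, so we may suppose that $V=\operatorname{diag}(\lambda_i)$. In the direction $F_{ii}$ the matrix stays diagonal, and the $i$th row of $\partial_{ii}\Phi$ is $2(\partial\phi_i/\partial\lambda_i)e_i'$. For $j\ne i$, to first order in $\tau$, the matrix $V+\tau F_{ij}$ has the same eigenvalues as $V$, while the eigenvectors $e_i$ and $e_j$ become

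$$e_i+\frac{\tau e_j}{\lambda_i-\lambda_j},\qquad e_j-\frac{\tau e_i}{\lambda_i-\lambda_j}.$$

Hence $\partial_{ij}\Phi=(\phi_i-\phi_j)F_{ij}/(\lambda_i-\lambda_j)$. The $i$th row of $\nabla\Phi$ is $\sum_je_j'\partial_{ij}\Phi=\lambda_i^{-1}\phi_i^*e_i'$, which proves (3.4).

**Lemma 1.** *Let $\Xi=\Sigma^{-1}(Z-\mu)Z'W^{-1}$. For the weights (3.1),*

$$E[\Xi\Phi]=E[W^{-1}(a\Phi+\Phi^*)]\qquad\text{if }V=W,\tag{3.5}$$

$$E[\Phi S\Sigma^{-1}S\Phi]=E[S(\nu\Phi^2-2\Phi\Phi^*)]\qquad\text{if }V=S^{-1}.\tag{3.6}$$

**Proof.** Put $Z^+=Z'W^{-1}$. From $dZ^+=(I-Z^+Z)\,dZ'\,W^{-1}-Z^+\,dZ\,Z^+$ we get

$$\sum_j\frac{\partial Z^+_{jt}}{\partial Z_{sj}}=(m-p)(W^{-1})_{st}-(W^{-1})_{st}=a(W^{-1})_{st}.$$

Also $\partial g(W)/\partial Z=(\nabla g)Z$ and $ZZ^+=I$. Integration by parts against the normal density therefore gives

$$E[g\,\Xi]=E[agW^{-1}+\nabla g].$$

Take the $(s,t)$ entry with $g=\Phi_{tl}$, sum over $t$ and use (3.4). This gives (3.5).

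The density of $V=S^{-1}$ is $\pi(V)\propto|V|^{-\nu/2}\exp(-\frac12\operatorname{tr}\Sigma^{-1}V^{-1})$, so $\nabla\log\pi=S\Sigma^{-1}S-\nu S$. Integration by parts gives

$$E[g\,S\Sigma^{-1}S]=E[\nu gS-\nabla g].$$

Take the $(s,t)$ entry with $g=\Phi_{hs}\Phi_{tl}$ and sum over $s,t$. The derivative term is $(\nabla\Phi)'\Phi+\Phi\nabla\Phi=2S\Phi\Phi^*$, which gives (3.6).

It remains to justify the integrations by parts. We have $\int\partial f=0$ whenever $f$ and $\partial f$ are integrable and $f$ is smooth off an algebraic set of codimension at least two, since almost every line in the given direction misses that set. Here the exceptional sets are those where $V$ has a repeated eigenvalue (codimension 2) or $Z$ has deficient rank (codimension $m-p+1$). The boundary of the positive definite cone contributes nothing, because $\pi$ extended by zero is smooth.

For integrability, note that $\Phi$ is bounded, and that by the calculation of (3.4) its derivatives are $O(1/\min_i(\lambda_i-\lambda_{i+1}))$. Let $x_1>\dots>x_p$ be the eigenvalues of $W$ or of $S$, with smallest gap $\delta$. The integrands are then bounded by a polynomial in $x_1$ times $1/(\delta x_p)$ in the first case, and times $1/\delta$ in the second. A nondegenerate normal density is at most a multiple of a centred spherical one. Under the latter, the eigenvalue density is proportional to

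$$\prod_{i<j}(x_i-x_j)\prod_ix_i^{(N-p-1)/2}e^{-x_i/(2\sigma^2)},\qquad N=m\text{ or }n$$

(Muirhead (1982), Section 3.2). The first product cancels $1/\delta$, and the powers of $x_p$ are integrable because $m\ge p+2$ and $n\ge p$. The same bound shows that $E\operatorname{tr}SW^{-1}<\infty$. □

**Proof of Proposition 1.** Expand the loss as $\|Z-\mu\|^2+Q-2C$, where

$$Q=\operatorname{tr}\widehat\Delta'\Sigma^{-1}\widehat\Delta W,\qquad C=\operatorname{tr}\Xi W\widehat\Delta'.$$

We evaluate $C$ given $S$ by (3.5), and $Q$ given $Z$ by (3.6).

In class 1, $C=\operatorname{tr}\Xi\Phi S$ and $Q=\operatorname{tr}S\Sigma^{-1}SW^{-1}\Phi^2$. By (3.5), and by (3.6) with $I$ in place of $\Phi$,

$$E[C\mid S]=E\Big[\sum_iw_i(a\phi_i+\phi_i^*)\,\Big|\,S\Big],\qquad E[Q\mid Z]=E\Big[\sum_iw_i\,\nu\phi_i^2\,\Big|\,Z\Big].\tag{3.7}$$

In class 2, $C=\operatorname{tr}\Xi S\Phi$ and $Q=\operatorname{tr}\Phi S\Sigma^{-1}S\Phi W^{-1}$. By (3.5) with $I$ in place of $\Phi$, and by (3.6),

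$$E[C\mid S]=E\Big[\sum_iw_i\,a\phi_i\,\Big|\,S\Big],\qquad E[Q\mid Z]=E\Big[\sum_iw_i(\nu\phi_i^2-2\phi_i\phi_i^*)\,\Big|\,Z\Big].\tag{3.8}$$

In class 3, the quantities $C$, $Q$, $\lambda_i$ and $w_i$ are unchanged by

$$(Z,\mu,S,\Sigma)\mapsto(LZ,L\mu,LSL',L\Sigma L')\tag{3.9}$$

for any nonsingular $L$. Given $S$, take $L=S^{-1/2}$. The transformed $Z$ is still normal and the transformed $S$ is $I$. When $S=I$, class 3 coincides with class 1, so the first formula of (3.7) holds. Given $Z$, take $L=W^{-1/2}$. The transformed $S$ is still Wishart and the transformed $W$ is $I$. When $W=I$, class 3 coincides with class 2, so the second formula of (3.8) holds.

In every class $0\le EQ\le\nu(c_1+\eta)^2E\operatorname{tr}SW^{-1}<\infty$, so $C$ is integrable by the Cauchy-Schwarz inequality. Taking expectations gives

$$\rho(\widehat\Delta)=pm+E\sum_iw_i\{\nu\phi_i^2-2a\phi_i-2\kappa_i\phi_i^*\}.$$

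Subtracting this from the case $\phi_i\equiv c$, and using $a=\nu c$, gives (3.2). □

## 4 James-Stein Type Estimators

### 4.1 Dominance property through a change of units

In classes 1 and 2, put $L=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)$ and

$$J_i^\varepsilon=L^{-1}J_i(LSL,LWL)\,L .$$

With the Stein weights, $\widehat\Delta^\varepsilon=\sum_i\phi_iJ_i^\varepsilon$ is the Stein type estimator computed in the units given by $L$ and transformed back.

**Proposition 2.** *As $\varepsilon\downarrow0$, $J_i^\varepsilon$ converges to*

$$J_i^0=ST'^{-1}e_ie_i'T^{-1}\ \text{ in class 1},\qquad J_i^0=Ue_{p+1-i}e_{p+1-i}'U'W^{-1}\ \text{ in class 2}.$$

*In particular, $\widehat\Delta^\varepsilon\to\widehat\Delta^{JS}$.*

Apply (3.3) to the model transformed by (3.9). The loss and $\rho(\widehat\Delta_0)$ are invariant, so

$$E\Big[\|Z-\widehat\Delta^\varepsilon Z-\mu\|^2+\sum_{i<p}\gamma_i\operatorname{tr}J_i^\varepsilon\Big]\le\rho(\widehat\Delta_0).$$

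The integrand is nonnegative. Fatou's lemma along a sequence $\varepsilon\downarrow0$ gives

$$\rho(\widehat\Delta^{JS})+E\sum_{i<p}\gamma_i\operatorname{tr}J_i^0\le\rho(\widehat\Delta_0).$$

Since $\operatorname{tr}J_i^0>0$, we obtain the last part of the Theorem.

**Corollary 3.** *The two James-Stein type estimators satisfy the conclusion of the Theorem.*

### 4.2 Proof

**Proof of Proposition 2.** Take a singular value decomposition $LT=\sum_i\sigma_ih_iv_i'$ with $\sigma_1\ge\dots\ge\sigma_p$. The $i$th spectral term of $(LWL)^{-1}$ is $(LT)'^{-1}v_iv_i'(LT)^{-1}$. Hence, in class 1,

$$J_i^\varepsilon=ST'^{-1}v_iv_i'T^{-1}.$$

Decomposing $LU$ instead gives $J_{p+1-i}^\varepsilon=Uv_iv_i'U'W^{-1}$ in class 2. It thus suffices to prove that $v_iv_i'\to e_ie_i'$, and we write the argument for $T$.

Because $T$ is lower triangular, $LT$ has norm $O(\varepsilon^i)$ on the span of $e_i,\dots,e_p$. The minimax principle gives $|LTv_i|=\sigma_i=O(\varepsilon^i)$. So the first $i-1$ coordinates of $Tv_i$ tend to zero, and hence so do those of $v_i$. Every limit point of the matrix $(v_1,\dots,v_p)$ is therefore lower triangular and orthogonal, that is, diagonal with entries $\pm1$. □

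## 5 Order Restriction, a Wider Model and Remarks

The inequality $\Sigma_2\ge\Sigma$ permits truncation in the mixed model.

**Proposition 3.** *If $\widehat\Delta W$ is symmetric, then replacing any eigenvalues of $\widehat\Delta$ that exceed 1 by 1 does not increase the loss in (2.2).*

**Proof.** Diagonalizing the symmetric matrix $W^{-1/2}\widehat\Delta W^{1/2}$ gives vectors $z_i$ with $W=\sum_iz_iz_i'$ and $\widehat\Delta z_i=g_iz_i$. The loss is $\sum_i\|g_iz_i-\Delta z_i\|^2$. Its $i$th term is a convex quadratic in $g_i$, minimized at $z_i'\Sigma_2^{-1}z_i/z_i'\Sigma^{-1}z_i\le1$. □

The hypothesis holds in classes 2 and 3, for $\widehat\Delta_2^{JS}$, and under the assumption of Proposition 7 of KS. This recovers their Proposition 7 and Corollary 7.

**Remark 1.** Proposition 6 of KS asserts, without a symmetry assumption, that a ratio of positive definite matrices is improved by replacing it with $I$ whenever all its eigenvalues are at least 1. This is false in that generality. Take

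$$\Sigma=I_2,\qquad\Sigma_2=\operatorname{diag}(4,2),\qquad K=\begin{pmatrix}-1&1\\-2&2\end{pmatrix}.$$

For $t>0$, the constant estimator $I+tK$ has the distinct eigenvalues $1$ and $1+t$, so it is such a ratio. Yet $R(I+tK)-R(I)=m(30t^2-2t)<0$ for $0<t<1/15$. We make no claim about truncating $\widehat\Delta_1^{JS}$, $\widehat\Delta_1^S$ or $\widehat\Delta_1^{EM}$. The Theorem does not involve truncation.

**Remark 2.** Section 7 of KS allows covariates $b_{ij}$ that vary within groups. Replace $b_i$ by the group mean of the $b_{ij}$, let $S$ be the residual sum of squares of the within-group regression, and reduce $n$ by the rank of that regression. The reduction in Section 2 is unchanged, so the Theorem holds in this model whenever $p\ge2$, $m\ge p+2$ and $n\ge p$.
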